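# Statistical Estimation and Optimal Recovery of the Whole Object

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear image of an object in a convex set is to be estimated from indirect data in Gaussian white noise of level $\sigma$. Error is measured in the norm of any separable Banach space, and the minimax expected error $\Lambda$ is assumed finite. For $\alpha\le 1/2$, we show that the radius of the minimax $1-\alpha$ confidence ball equals the optimal recovery error $E^*$ for deterministic noise of length $\sigma\sqrt{2\log(1/\alpha)}$, up to an absolute constant times $\Lambda\log(2+E^*/\Lambda)$. The two problems therefore have the same exact asymptotic constant whenever $E^*/\Lambda\to\infty$.

For Hilbert space loss we also settle the opposite regime. There the minimax error concentrates, and every fixed confidence level and every power loss give the same exact constant. We bound the width of the concentration window and show that its exponent is best possible. The concentration can fail for $l_1$ loss. Our estimators come from existence arguments.

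**Key Words and Phrases.** Confidence balls. Convex parameter sets. Optimal recovery. Modulus of continuity. Concentration. Reverse hypercontractivity.

## 1 Introduction

An unknown object $x$ lies in a known convex set $X$, and the data are

$$y=Kx+\sigma z, \tag{1}$$

with $K$ linear. The target is $Lx$, where $L$ is a linear map into a normed space, possibly the identity. If $z$ is Gaussian white noise, the search for a best worst-case procedure is *minimax estimation*. If $\sigma z$ is replaced by an arbitrary vector of Euclidean length at most $\epsilon$, it is *optimal recovery* (Micchelli and Rivlin, 1977).

For real-valued $L$, Donoho (1989) showed that the same affine procedures solve the second problem and nearly solve the first, once $\epsilon$ is matched to $\sigma$. In his section 13.3 he gave a reason to doubt any such connection for vector targets: random noise acts on a linear estimator through its Hilbert–Schmidt norm, and deterministic noise through its operator norm. There is a second obstacle. For vector targets, linear estimators can be far from minimax, and minimax estimators are seldom known.

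In one case the relation between the two problems is clear. Let $X=\mathbf R^n$ and $K=I$, so that the natural estimator has error $\sigma\|Lz\|$, and put

$$t_\alpha=\sqrt{2\log(1/\alpha)}.$$

By Gaussian concentration (Borell, 1975; Tsirelson, Ibragimov and Sudakov, 1976), the $1-\alpha$ quantile of the error exceeds its mean by at most $\sigma t_\alpha\|L\|$. This is exactly the optimal recovery error at $\epsilon=\sigma t_\alpha$. So the risk locates the error, and optimal recovery describes its tail.

This paper extends that picture to every convex $X$ and every $K$. Write $\Lambda$ for the minimax expected error, assumed finite. Write $C_\alpha$ for the minimax radius of a $1-\alpha$ confidence ball, and $E^*_\alpha$ for the optimal recovery error at $\epsilon=\sigma t_\alpha$. Theorem 2 shows that, in any separable Banach space and for $\alpha\le1/2$,

$$|C_\alpha-E^*_\alpha|\le A\,\Lambda\log(2+E^*_\alpha/\Lambda). \tag{2}$$

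Here and below, $A$ is an absolute constant whose value may change. The result comes from Theorem 1, which says that Gaussian data can be converted into data with bounded noise, for an object whose target value is close to the true one.

For Hilbert space loss, let $R$ be the minimax root mean squared error. Theorem 3 leads to the companion inequality

$$|C_\alpha^{2/3}-R^{2/3}|\le A\,(E^*_\alpha)^{2/3},\qquad \alpha\le 1/2, \tag{3}$$

and to a similar one for $\alpha$ near 1. The exponent $2/3$ cannot be raised, even with direct observations. Thus, for Hilbert loss, $C_\alpha$ is asymptotic to the larger of $R$ and $E^*_\alpha$ as soon as one of them dominates the other.

Earlier exact results concern particular classes or particular limits.

- Tsybakov (1997) extended Pinsker's (1980) constant for ellipsoids to general loss functions.
- Korostelev (1993) and Donoho (1994) found the sup-norm constant for Hölder classes, the latter by optimal recovery.
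- Korostelev (1996) and Puhalskii and Spokoiny (1998) studied minimax large deviations. Their work is the closest precedent for (2), but concerns a fixed problem in the large deviation limit.
- El Hanchi, Maddison and Erdogdu (2024) computed minimax quantiles in unconstrained linear regression.

Work on broader classes determines errors up to constant or logarithmic factors. See Neykov (2022) for direct observations, Juditsky and Nemirovski (2017, 2018) for indirect ones, and DeVore et al. (2025) for Besov classes. Lecué and Mendelson (2013) and Ma, Verchand and Samworth (2024) study the dependence on the confidence level. We know of no earlier bound like (2) or (3), with leading constant one, for arbitrary convex classes.

## 2 Measures of Difficulty

Let $X$ be a convex subset of a real vector space. The linear map $K$ takes values in $l_2$ or $\mathbf R^n$, with norm $|\cdot|$. The linear map $L$ takes values in a separable Banach space, with norm $\|\cdot\|$. The coordinates of $z$ are independent $N(0,1)$. Estimators $T$ are measurable and may be randomized. Define

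$$\Lambda(\sigma)=\inf_T\sup_{x\in X}\mathbf E_x\|T-Lx\|,\qquad R(\sigma)^2=\inf_T\sup_{x\in X}\mathbf E_x\|T-Lx\|^2,$$

$$C_\alpha(\sigma)=\inf\{r:\ \text{some }T\text{ has } \mathbf P_x(\|T-Lx\|>r)\le\alpha\text{ for all }x\in X\}.$$

The optimal recovery error and the modulus of continuity are

$$E^*(\epsilon)=\inf_\phi\ \sup_{x\in X,\ |e|\le\epsilon}\|\phi(Kx+e)-Lx\|,$$

$$\omega(\epsilon)=\sup\{\|Lx-Lx'\|:\ x,x'\in X,\ |Kx-Kx'|\le\epsilon\}.$$

We put $E^*_\alpha=E^*(\sigma t_\alpha)$, and omit the argument $\sigma$ when it is clear.

**Standing assumption.** $L$ is not constant on $X$, and $\Lambda(\sigma)<\infty$.

**Lemma 1.**

(a) *If $g$ is any of $\Lambda,R,C_\alpha,E^*,\omega$, then $g(c\sigma)\le c\,g(\sigma)$ for $c\ge1$.*

(b) *$\omega(2\epsilon)/2\le E^*(\epsilon)\le\omega(2\epsilon)$.*

(c) *$0<\omega(2\sigma)\le7\Lambda(\sigma)$ and $\omega(\sigma)\le2C_{1/4}(\sigma)$.*

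In particular,

$$E^*(\sigma t)\le 7t\,\Lambda(\sigma),\qquad t\ge1. \tag{4}$$

We use four known results. For independent standard Gaussian vectors $g,g'$, let $U_\varrho f(g)=\mathbf E[f(\varrho g+\sqrt{1-\varrho^2}\,g')\mid g]$.

*Reverse hypercontractivity* (Borell, 1982). If $f\ge0$, $0<p<1$, $m>0$ and $\varrho^2\le(1-p)/(1+m)$, then

$$\mathbf E\,(U_\varrho f)^{-m}\le(\mathbf E f^p)^{-m/p}. \tag{5}$$

*Hypercontractivity* (Nelson, 1973). We need only the case

$$\|U_{1/2}f\|_3\le\|f\|_{3/2}. \tag{6}$$

*Girsanov's theorem.* Let $W$ be a Brownian motion on $[0,1]$, and let $h$ be predictable with $\int_0^1|h|^2<\infty$ almost surely. Put $\mathcal E(h)=\exp(\int_0^1\langle h,dW\rangle-\frac12\int_0^1|h|^2)$. For every measurable $\Psi\ge0$,

$$\mathbf E\Big[\mathcal E(h)\,\Psi\Big(W-\int_0^{\cdot}h\Big)\Big]\le\mathbf E\,\Psi(W). \tag{7}$$

This follows from the usual statement by stopping.

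*Affine optimal recovery* (Donoho, 1989, Theorem 6). Let $\psi$ be a real affine functional on a polytope $P$, with modulus $\omega_\psi$. For each $\epsilon>0$ there are a scalar $a$ and a vector $w$ such that

$$\sup_{x\in P}|a+\langle w,Kx\rangle-\psi(x)|+\epsilon|w|\le\omega_\psi(2\epsilon)/2. \tag{8}$$

## 3 Main Result

Fix a tolerance $\rho>0$. For a vector $u$ in the range space of $K$, put

$$d_x(u)=\inf\{|u-Kx'|:\ x'\in X,\ \|Lx'-Lx\|\le\rho\}.$$

This is the amount of deterministic noise needed to explain $u$ by an object whose target value is within $\rho$ of $Lx$.

**Theorem 1.** *Let $J\ge1$ be an integer, let $\eta=4^{-J}$, and let*

$$\rho>84\sum_{j=1}^J4^{-j}C_{1/2}(4^j\sigma).$$

*There is a nonrandomized statistic $\hat u(y)$ such that, for every $x\in X$,*

$$\mathbf E_x\exp\Big\{\frac{(1-\eta)^2\,d_x(\hat u)^2}{2\sigma^2}\Big\}\le e^{5/\eta}.$$

The proof is in section 7. By Lemma 1 and Markov's inequality, any $\rho>168J\Lambda$ is allowed.

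The noise in (1) may have infinite length. After processing, what remains has nearly the tail of a single $N(0,\sigma^2)$ variable. Feeding $\hat u$ to an optimal recovery algorithm gives the upper half of the next theorem.

**Theorem 2.** *For $0<\alpha\le1/2$,*

$$E^*_\alpha-A\Lambda\sqrt{\log(2+E^*_\alpha/\Lambda)}\ \le\ C_\alpha\ \le\ E^*_\alpha+A\Lambda\log(2+E^*_\alpha/\Lambda).$$

*Suppose also that $\Lambda(c\sigma)\le b\,c^r\Lambda(\sigma)$ for all $c\ge1$, where $r<1$. Then $C_\alpha\le E^*_\alpha+A_{b,r}\Lambda$.*

A remainder of order $\Lambda$ cannot be avoided. Take $X=\mathbf R^{n+1}$, $K=L=I$, $\sigma=1$, and the norm $|x_0|+n^{-1/2}|(x_1,\dots,x_n)|$. The estimator $y$ is minimax. As $n\to\infty$,

$$\Lambda\to1+\sqrt{2/\pi},\qquad E^*_\alpha\to t_\alpha,\qquad C_\alpha\to1+\Phi^{-1}(1-\alpha/2).$$

The limit of $C_\alpha-E^*_\alpha$ tends to 1 as $\alpha\to0$.

**Corollary 1.** *For $\alpha\le1/4$,*

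$$A^{-1}(\Lambda+E^*_\alpha)\le C_\alpha\le A(\Lambda+E^*_\alpha).$$

*Along any sequence of problems and levels with $E^*_\alpha/\Lambda\to\infty$, we have $C_\alpha/E^*_\alpha\to1$.*

Everything may vary along the sequence, including the set, the operators, the norm and the dimension.

## 4 Hilbert Space Loss

In this section $L$ takes values in a Hilbert space. Any estimator can then be replaced by one whose upper tail is controlled by the *lower* tail of the original.

**Theorem 3.** *Let the loss be a Hilbert norm. Let $0<\eta<1$ and $t>0$, and put $c=\eta^2t^2/(16\,\omega(\sigma t)^2)$. Given any estimator $T_0$ at noise level $\sigma/(1-\eta)$, there is a nonrandomized estimator $T$ at noise level $\sigma$ such that*

$$\mathbf E_x\,e^{c\|T-Lx\|^2}\cdot\mathbf E_x\,e^{-c\|T_0-Lx\|^2}\le2e^{t^2/8}\qquad\text{for every }x\in X.$$

*Each expectation is taken at the noise level of its own estimator.*

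The inequality has the form of Maurey's (1991) property $(\tau)$. It has the following consequence.

**Corollary 2.** *Let the loss be a Hilbert norm, let $0<\alpha<1$, and put $t=t_{\min(\alpha,1-\alpha)}$. Then $R$ is finite and*

$$|C_\alpha^{2/3}-R^{2/3}|\le3\,\omega(\sigma t)^{2/3}.$$

With Lemma 1(b), this gives (3). When $\omega(\sigma t)\le R$, it places $C_\alpha$ within $A\,R^{1/3}\omega(\sigma t)^{2/3}$ of $R$.

**Corollary 3.** *Consider a sequence of problems with Hilbert loss in which $\omega(\sigma)/R\to0$. Then $C_\alpha/R\to1$ for each fixed $\alpha\in(0,1)$. Moreover,*

$$\inf_T\sup_{x\in X}\mathbf E_x\,\ell(\|T-Lx\|/R)\to\ell(1)$$

*for every nondecreasing $\ell\ge0$ which is continuous at 1 and satisfies $\ell(v)=O(e^{bv^2})$ for some $b$. One sequence of estimators attains the limit for all such $\ell$.*

Since $\alpha$ may be close to 1, this includes a strong converse. Balls of radius $(1+\delta)R$ can have worst-case coverage tending to one. All balls of radius $(1-\delta)R$ have worst-case coverage tending to zero.

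Near-minimax estimators can also be made stable against arbitrary perturbations of the data.

**Corollary 4.** *Let the loss be a Hilbert norm and let the data lie in $\mathbf R^n$. There is an estimator with maximum expected error at most $A\Lambda$ and Lipschitz constant at most $A\,\omega(\sigma)/\sigma$.*

## 5 Two Limitations

Gaussian concentration might suggest a window of order $\omega(\sigma)$ in Corollary 2. Under a convex constraint the wider window can occur.

**Proposition 1.** *Let $0<\alpha<\alpha'<1$. There are $c>0$ and a sequence of polytopes such that, with $K=L=I$, $\sigma=1$ and Euclidean loss,*

$$R\to\infty\qquad\text{and}\qquad C_\alpha^{2/3}-C_{\alpha'}^{2/3}\ge c.$$

Here $\omega(\epsilon)\le\epsilon$. So, at fixed confidence levels, the window $R^{1/3}\sigma^{2/3}$ is attained up to a constant factor.

Unlike Theorem 2, the results on concentration do not extend to all norms.

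**Proposition 2.** *There is a sequence of symmetric polytopes such that, with $K=L=I$, $\sigma=1$ and $l_1$ loss, $\omega(1)/\Lambda\to0$ but*

$$\liminf C_\alpha/C_{1/2}\ge8/7\qquad\text{for each }\alpha<1/2.$$

## 6 Applications

*Direct observations with quadratic loss.* Let $K=L=I$ in $l_2$. Corollary 3 applies to any convex class with $R<\infty$ and $R/\sigma\to\infty$. Every exact asymptotic formula for minimax mean squared error over such a class thus gives the exact radius of minimax confidence balls, and the exact risk for every power loss. Examples are Pinsker's ellipsoids and the convex Besov bodies of Donoho and Johnstone (1998).

In $\mathbf R^n$, least squares over a closed convex set is 1-Lipschitz but can miss the minimax rate (Chatterjee, 2014). By Corollary 4, every convex set has a denoiser which attains the rate and has Lipschitz constant at most $A$.

*Uniform confidence bands.* Let $X$ consist of the 1-Lipschitz functions on a circle of length one, observed in white noise, and use the supremum norm. The midpoint of the upper and lower envelopes is an optimal algorithm, and a tent function is extremal. Hence $E^*(\epsilon)=(3\epsilon^2/2)^{1/3}$ for $\epsilon^2\le1/12$. The risk $\Lambda$ has the classical order $(\sigma^2\log(1/\sigma))^{1/3}$. Corollary 1 gives

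$$C_\alpha\sim\big(3\sigma^2\log(1/\alpha)\big)^{1/3}$$

throughout the range $\log(1/\sigma)\ll\log(1/\alpha)\ll\sigma^{-2}$.

The same procedure applies to any convex class, operator and norm. The only statistical input is an upper bound for $\Lambda$. The constant comes entirely from the deterministic problem.

## 7 Proof of Theorem 1

We first reduce to finite priors. Write $\mathbf E_\theta$ for expectation when $y=\theta+\sigma z$.

**Lemma 2.** *Let $(\theta_i,\ell_i)_{i\in I}$ be a family of mean vectors and nonnegative, continuous, convex losses on a separable Hilbert space of actions. Suppose each loss is bounded on bounded sets, and that $\ell_{i_0}(a)\ge c\|a\|^2-c'$ for some $i_0$, $c>0$ and $c'$. If*

$$\inf_T\sum_i\pi_i\,\mathbf E_{\theta_i}\ell_i(T)\le1$$

*for every finitely supported probability $\pi$ on $I$, then some nonrandomized $T$ has $\mathbf E_{\theta_i}\ell_i(T)\le1$ for all $i$.*

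To bound the Bayes risk, we tilt the law of the data towards the samples that contribute to it, and represent the tilt by a drift. As time passes we sort the objects into finer and finer cells, and project the drift on their convex hulls. The time average of the drift will be a good action.

The drift is that of Föllmer (1985); see Lehec (2013) for its use in Gaussian inequalities. Weighted families of hypotheses appear in Barron and Cover (1991) and Birgé (2006), and time-averaged predictions in Yang and Barron (1999). Liu, van Handel and Verdú (2020) used (5) to prove strong converses in information theory.

**Step 1. The drift.** Take $\sigma=1$. For $x\in X$ put

$$\theta_x=Kx,\qquad \ell_x(v)=\exp\{(1-\eta)^2d_x(v)^2/2\}.$$

To satisfy the growth condition of Lemma 2, add one index $*$, with $\theta_*=0$ and $\ell_*(v)=e^{|v|^2/8}$. It suffices to show that every finitely supported prior $\pi$ has Bayes risk at most $e^{5/\eta}$.

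Choose a finite nonempty $F\subset X$ such that $\pi$ is carried by $F\cup\{*\}$. Let $V$ be a finite-dimensional space containing $KF$. The data orthogonal to $V$ are pure noise, so we may regard all estimators as randomized functions on $V$. Put

$$G(y)=\inf_{v\in V}\sum_i\pi_i\,\ell_i(v)\,e^{\langle\theta_i,y\rangle-|\theta_i|^2/2},\qquad Z=\mathbf E\,G(Y_1),$$

where $Y$ is a standard Brownian motion in $V$ with filtration $(\mathcal F_s)$. Then $G>0$ and $Z<\infty$. By choosing near-minimizers from a countable dense set, we see that the Bayes risk is at most $Z$.

Let $Q$ have density $G(Y_1)/Z$. By martingale representation,

$$G(Y_1)/Z=\exp\Big(\int_0^1\langle u,dY\rangle-\frac12\int_0^1|u|^2\Big)$$

for a predictable $u$ with $\int_0^1|u|^2<\infty$ almost surely. Under $Q$, the process $W=Y-\int_0^\cdot u$ is an $(\mathcal F_s)$-Brownian motion. From now on we work under $Q$.

Insert $\bar u=(1-\eta)^{-1}\int_\eta^1u_s\,ds$ in the infimum defining $G(Y_1)$, and divide by $G(Y_1)/Z$. This gives

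$$Z\le\sum_i\pi_i\,\ell_i(\bar u)\,\mathcal E(\theta_i-u)\qquad\text{almost surely.} \tag{9}$$

As $Z$ is a constant, we need only bound the right side on an event of positive probability.

**Step 2. The cells.** Put $s_k=4^{k-1}\eta$ for $1\le k\le J$, so that $s_J=1/4$. Put also $s_0=0$ and $s_{J+1}=1$. Choose $r_k>C_{1/2}(1/s_k)$ with $84\sum_k s_kr_k\le\rho$.

By Lemma 1(a) there is an estimator $T_k$ which, at noise level $3/s_k$, falls within $3r_k$ of $Lx$ with probability at least $1/2$ for every $x$. For $w\in V$, let $q_k(x,w)$ be the probability that $T_k$ falls within $3r_k$ of $Lx$ when its input is $N(w,(9s_k^{-2}-s_k^{-1})I)$. This probability is positive.

As a function of a standard Gaussian $g$, the quantity $q_k(x,\theta_x+g/\sqrt{s_k})$ has the form $U_\varrho f$, with $\varrho^2=s_k/9$, $0\le f\le1$ and $\mathbf Ef\ge1/2$. Apply (5) with $p=1/2$ and $m=4/s_k$, which is permitted because $s_k/9\le s_k/(2s_k+8)$. We get

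$$\mathbf E\,q_k(x,\theta_x+g/\sqrt{s_k})^{-4/s_k}\le4^{4/s_k}. \tag{10}$$

Given $S\subset F$ and $w$, partition $S$ as follows. Pick a remaining point $x^\circ$ with the largest $q_k(x^\circ,w)$, breaking ties in a fixed order. Form a cell from all remaining $x$ with $\|Lx-Lx^\circ\|\le6r_k$, give it weight $q_k(x^\circ,w)$, and repeat.

The balls of radius $3r_k$ about the chosen values $Lx^\circ$ are disjoint, so the weights sum to at most one. The cell containing $x$ has weight at least $q_k(x,w)$, and its image under $L$ has diameter at most $12r_k$.

We now define nested random cells $S_k(x)\ni x$ and processes $v_k^x$. Start from $S_0(x)=F$ and $v_0^x=u$. Throughout, $v^x(s)$ means $v_i^x(s)$ when $s_i<s\le s_{i+1}$. If the levels below $k$ have been defined, then so has

$$w_k^x=\frac1{s_k}\Big(W_{s_k}+\int_0^{s_k}v^x(s)\,ds\Big).$$

This vector is $\mathcal F_{s_k}$-measurable and is the same for all members of $S_{k-1}(x)$. Partition that cell using $q_k(\cdot,w_k^x)$, and let $S_k(x)$ be the part containing $x$. For $s>s_k$, let $v_k^x(s)$ be the projection of $u_s$ on the convex hull of $KS_k(x)$. The process $v^x$ is predictable.

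Write $q_k^x=q_k(x,w_k^x)$. The *mass* of a cell is the product of its weight and the weights of its ancestors. At each level the masses sum to at most one, and $S_k(x)$ has mass at least $q_1^x\cdots q_k^x$.

**Step 3. Projection.** Fix $x\in F$, and put $\delta_k(s)=|v_k^x(s)-u_s|$, so that $\delta_0=0$. Define

$$M_k^x=\int_{s_k}^1\langle v_k^x-v_{k-1}^x,dW\rangle,\qquad D_k^x=\int_{s_k}^1(\delta_k^2-\delta_{k-1}^2)\,ds.$$

If $v$ is the projection of $u$ on a convex set containing $\theta$, then $|\theta-u|^2\ge|\theta-v|^2+|v-u|^2$. We use this twice.

First, the convex hulls are nested, so $|v_k^x-v_{k-1}^x|^2\le\delta_k^2-\delta_{k-1}^2$. Hence the quadratic variation $\langle M_k^x\rangle$ is at most $D_k^x$.

Second, $\theta_x$ lies in each hull, so

$$\log\frac{\mathcal E(\theta_x-u)}{\mathcal E(\theta_x-v^x)}\le\int_0^1\langle v^x-u,dW\rangle-\frac12\int_0^1|v^x-u|^2=\sum_{k=1}^J\Big(M_k^x-\frac12D_k^x\Big). \tag{11}$$

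**Step 4. Averaging.** We claim that

$$(1-\eta)^2d_x(\bar u)^2\le D^x,\qquad\text{where }D^x=\sum_{k=1}^J(1-s_k)D_k^x. \tag{12}$$

Put $\gamma_k(s)=(1-s_k)\mathbf 1\{s>s_k\}$ for $1\le k\le J$, and $\gamma_{J+1}=0$. These functions decrease in $k$, so

$$\mu(k,ds)=(1-\eta)^{-2}\big(\gamma_k(s)-\gamma_{k+1}(s)\big)\,ds$$

is a probability measure on $\{1,\dots,J\}\times[0,1]$. Its time marginal is uniform on $[\eta,1]$. Summation by parts and Jensen's inequality give

$$\frac{D^x}{(1-\eta)^2}=\int\delta_k(s)^2\,d\mu\ \ge\ \Big|\bar u-\int v_k^x(s)\,d\mu\Big|^2.$$

Let $\mu_k$ be the probability of level $k$. For $k<J$ we have $\eta\le1/16$, and so $\mu_k\le6s_k/(1-\eta)^2\le7s_k$. Also $\mu_J\le1\le7s_J$.

The last integral equals $Kx'$, where $x'=\sum_k\mu_kx_k$ and $x_k$ is in the convex hull of $S_k(x)$. Thus $x'\in X$, and

$$\|Lx'-Lx\|\le\sum_k7s_k\cdot12r_k\le\rho.$$

This proves (12).

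**Step 5. Three events.**

(i) The variable $M_k^x$ depends on $x$ only through its cell $S$ at level $k$; call it $M_k^S$. The cells and their masses are $\mathcal F_{s_k}$-measurable. Therefore

$$\sum_S\operatorname{mass}(S)\exp\big(s_kM_k^S-\tfrac12s_k^2\langle M_k^S\rangle\big)$$

has expectation at most one. With probability at least $1/2$, this sum is at most $2^{k+1}$ for every $k$. On that event, for all $x$ and $k$,

$$M_k^x\le\frac{s_k}2D_k^x+\frac1{s_k}\Big((k+1)\log2+\sum_{i\le k}\log\frac1{q_i^x}\Big).$$

Now $\sum_k(k+1)/s_k\le28/(9\eta)$, and $\sum_{k\ge i}1/s_k\le m_i$, where $m_i=4/(3s_i)$. Combining the last display with (11) and (12), we obtain

$$\sum_{x\in F}\pi_x\ell_x(\bar u)\,\mathcal E(\theta_x-u)\le e^{2.16/\eta}H,\qquad H=\sum_{x\in F}\pi_x\,\mathcal E(\theta_x-v^x)\prod_{k=1}^J(q_k^x)^{-m_k}. \tag{13}$$

(ii) With $W'=W-\int_0^\cdot(\theta_x-v^x)$, we have $w_k^x=\theta_x+W'_{s_k}/s_k$. By (7),

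$$\mathbf E\Big[\mathcal E(\theta_x-v^x)\prod_k(q_k^x)^{-m_k}\Big]\le\mathbf E\prod_kf_k(g_k),$$

where $g_k=W_{s_k}/\sqrt{s_k}$ and $f_k(g)=q_k(x,\theta_x+g/\sqrt{s_k})^{-m_k}$.

The $g_k$ form a stationary Markov chain with transition operator $U_{1/2}$. Put $h_J=f_J$ and $h_k=f_k\,U_{1/2}h_{k+1}$. By Hölder's inequality and (6), $\|h_k\|_{3/2}\le\|f_k\|_3\|h_{k+1}\|_{3/2}$. Using (10),

$$\mathbf E\prod_kf_k(g_k)=\mathbf E\,h_1\le\prod_k\|f_k\|_3\le4^{\sum_k m_k}\le4^{16/(9\eta)}\le e^{2.47/\eta}.$$

So $H\le3(1-\pi_*)e^{2.47/\eta}$ with probability at least $2/3$.

(iii) Since $|\bar u|^2\le\frac43\int_0^1|u|^2$, we have $\ell_*(\bar u)\,\mathcal E(-u)\le\mathcal E(-u/2)^2$. This is at most 100 with probability at least $9/10$.

The three failure probabilities sum to less than one. On the intersection of the events, (9) and (13) give

$$Z\le3(1-\pi_*)e^{4.63/\eta}+100\pi_*\le e^{5/\eta},$$

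because $1/\eta\ge4$. This proves the theorem. ∎

## 8 Discussion

### 8.1 Mixed noise

Suppose an event has probability at most $e^{-t^2/2}$ when the mean of the data is $\theta$. If $|\theta'-\theta|\le\sigma h$ with $0<h<t$, then

$$\mathbf P_{\theta'}(\text{the event})\le e^{-(t-h)^2/2}. \tag{14}$$

This is Hölder's inequality, with exponent $t/h$ on the likelihood ratio.

Now add to (1) an unknown nonrandom error of length at most $\epsilon$, and put $E=E^*(\epsilon+\sigma t_\alpha)$. Theorem 2 and (14) give a $1-\alpha$ confidence ball of radius $E+A\Lambda\log(2+E/\Lambda)$. In this bound the two noise levels simply add.

### 8.2 What is not proved

The theorems take $\Lambda$ or $R$ as given and do not evaluate them. When $E^*_\alpha$ and $\Lambda$ are comparable, we determine $C_\alpha$ only up to a constant factor. We do not know whether the logarithms in Theorem 2 are needed. The estimators come from a compactness argument, and we make no claim about computing them.

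## 9 Proofs

### 9.1 Proof of Lemma 1

Fix $x_0\in X$. The map $x\mapsto x_0+(x-x_0)/c$ sends $X$ into itself. The corresponding affine map of the data divides the noise by $c$. Estimating the target of the shrunken object and undoing the shrinkage proves (a); for $\omega$, shrink both points.

Two objects are consistent with the same data at noise level $\epsilon$ exactly when $|Kx-Kx'|\le2\epsilon$. This gives (b).

If $|Kx-Kx'|\le h\sigma$, then $\int\min(d\mathbf P_x,d\mathbf P_{x'})\ge2\Phi(-h/2)$. With $h=2$ we get $\Lambda\ge\Phi(-1)\|Lx-Lx'\|$, and $\Phi(-1)>1/7$. With $h=1$, every test has an error probability above $1/4$, so $\|Lx-Lx'\|\le2C_{1/4}$. Finally, $\omega$ is positive because $L$ is nonconstant on some segment. ∎

### 9.2 Proof of Lemma 2

Fix a finite $I_0\ni i_0$ and $\delta>0$. By truncation, bounded rules come arbitrarily close to each Bayes risk. Their risk vectors form a convex subset of $\mathbf R^{I_0}$. By the separation theorem, one of them has all coordinates at most $1+\delta$. By Jensen's inequality we may average out the randomization.

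Consider the set of $T\in L^2(\mathbf P_{\theta_{i_0}})$ with risk at most $1+\delta$ on $I_0$. It is nonempty, convex and bounded. It is closed by Fatou's lemma, since the laws $\mathbf P_{\theta_i}$ are mutually absolutely continuous. Hence it is weakly compact. As $I_0$ and $\delta$ vary, these sets have the finite intersection property, so they have a common point. ∎

### 9.3 Proof of Theorem 2

Write $t=t_\alpha>1$ and $E=E^*_\alpha$.

*Upper bound.* By Theorem 1 and Markov's inequality, with probability at least $1-\alpha$,

$$d_x(\hat u)\le\epsilon,\qquad\text{where }\epsilon=\frac{\sigma\sqrt{t^2+10/\eta}}{1-\eta}\le\sigma t\Big(1+\frac{4\eta}3+\frac{20}{3\eta t^2}\Big).$$

Round $\hat u$ to a countable dense set, and apply a nearly optimal recovery algorithm for a noise level slightly above $\epsilon$. The resulting estimator is measurable. Letting the slack tend to zero and using Lemma 1(a), we get

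$$C_\alpha\le E+\frac{4\eta E}3+\frac{20E}{3\eta t^2}+168\sum_{j=1}^J4^{-j}\Lambda(4^j\sigma).$$

Take the least $J\ge1$ with $4^J\ge E/\Lambda$. Then $\eta E\le\Lambda$ and $1/\eta\le4\max(1,E/\Lambda)$. By (4), $E/(\eta t^2)\le196\Lambda$. The final sum is at most $J\Lambda$ in general, and at most $b\Lambda\sum_j4^{-j(1-r)}$ under the extra hypothesis.

*Lower bound.* Put $s=\sqrt{2\log(3+E/\Lambda)}$ and $\gamma=e^{-s^2/2}\le1/3$. If $s\ge t$, then $E\le7s\Lambda$ by (4), and there is nothing to prove.

Otherwise, let $T$ have error probability at most $\alpha$ at radius $r$. Fix a vector $u$, and call $x\in X$ consistent if $|Kx-u|\le\sigma(t-s)$. Apply $T$ to the data $u+\sigma z$. By (14), for each consistent $x$ it falls within $r$ of $Lx$ with probability at least $1-\gamma$. In particular, the target values of consistent objects are at most $2r$ apart.

Fix a consistent $x_1$, if there is one. Let $T'=T$ when $\|T-Lx_1\|\le r$, and $T'=Lx_1$ otherwise. For a consistent $x$, the error of $T'$ is at most $r$ if both $Lx$ and $Lx_1$ are covered. It is at most $3r$ if only $Lx_1$ is covered, and at most $2r$ if $Lx_1$ is not covered. Hence $\phi(u)=\mathbf E\,T'$ is within $(1+3\gamma)r$ of $Lx$.

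This proves $E^*(\sigma(t-s))\le(1+3\gamma)C_\alpha$. By Lemma 1(a) and (4),

$$C_\alpha\ge\frac{E\,(1-s/t)}{1+3\gamma}\ge E-\frac{sE}t-3\gamma E\ge E-(7s+3)\Lambda.\qquad∎$$

### 9.4 Proof of Corollary 1

The upper bound and the limit follow at once from Theorem 2. So does the lower bound, once we know that $\Lambda\le AC_{1/4}$.

Use Theorem 1 with $J=1$ and $\rho=85C_{1/4}$. From a fixed countable subset of $X$, choose $\hat x$ measurably with $|K\hat x-\hat u|\le\operatorname{dist}(\hat u,KX)+\sigma$. Then

$$\|L\hat x-Lx\|\le\rho+\omega\big(2d_x(\hat u)+2\sigma\big)\le\rho+2\omega(\sigma)\big(1+d_x(\hat u)/\sigma\big).$$

Take expectations and use Lemma 1(c). ∎

### 9.5 Proof of Theorem 3

We use Gaussian sample splitting (Nemirovski, 2000) and a form of $Q$-aggregation (Dai, Rigollet and Zhang, 2012). Since the data are indirect, differences of losses are estimated by means of (8).

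By Lemma 2, it is enough to construct a randomized $T$ that works on a given finite $F\subset X$. As before, we work in a finite-dimensional space containing $KF$. By approximation we may assume that $T_0$ takes finitely many values $a_1,\dots,a_N$, provided we prove the inequality with a constant smaller than 2.

With $z'$ an independent standard Gaussian vector, put

$$y_1=y+\sigma\sqrt{\eta/(1-\eta)}\,z',\qquad y_2=y-\sigma\sqrt{(1-\eta)/\eta}\,z'.$$

These are independent, with noise variances $\sigma^2/(1-\eta)$ and $\sigma^2/\eta$. Add further noise to $y_1$ to reach variance $\sigma^2/(1-\eta)^2$, and apply $T_0$. Let $q_i$ be the conditional probability, given $y_1$, that the result is $a_i$.

Put $\delta=\omega(\sigma t)/\sqrt\eta$ and $\beta=8\delta^2/t^2$. For $i<j$, estimate the functional $\langle a_i-a_j,Lx\rangle/\|a_i-a_j\|$ from $y_2$. Use (8) on the convex hull of $F$, with $\epsilon=\sigma t/\sqrt\eta$. By Lemma 1(a), the error is at most $\delta\max(1,|\xi_{ij}|/t)$, where $\xi_{ij}$ is standard normal and independent of $y_1$.

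Substitution gives an antisymmetric array of estimates $\hat\Delta_{ij}$ of

$$\Delta_{ij}=\|a_i-Lx\|^2-\|a_j-Lx\|^2.$$

Setting $\xi_{ji}=\xi_{ij}$ and $\xi_{ii}=0$, and using $2ab\le a^2/2+2b^2$, we have

$$\Delta_{ij}\le\hat\Delta_{ij}+\tfrac12\|a_i-a_j\|^2+2\delta^2+\beta\xi_{ij}^2/4. \tag{15}$$

For probability vectors $\lambda,\mu$ on the support of $q$, put $a_\lambda=\sum_i\lambda_ia_i$ and

$$\Psi(\lambda,\mu)=\sum_{i,j}\lambda_i\mu_j\big(\hat\Delta_{ij}+\tfrac12\|a_i-a_j\|^2\big)-\sum_i\lambda_i\|a_i-a_\lambda\|^2+\beta\,\mathrm{KL}(\lambda|q)-\beta\,\mathrm{KL}(\mu|q).$$

This function is continuous, concave in $\mu$, and zero when $\mu=\lambda$. Under these conditions, Ky Fan's (1972) minimax inequality gives a $\lambda$ with $\Psi(\lambda,\mu)\le0$ for all $\mu$. The set of such $\lambda$ is compact and depends measurably on the data. Select one measurably and put $T=a_\lambda$.

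Now $\|a_\lambda-Lx\|^2=\sum_i\lambda_i\|a_i-Lx\|^2-\sum_i\lambda_i\|a_i-a_\lambda\|^2$. So (15) gives, for every $\mu$,

$$\|T-Lx\|^2\le2\delta^2+\Big[\sum_j\mu_j\|a_j-Lx\|^2+\beta\,\mathrm{KL}(\mu|q)\Big]+\beta\Big[\sum_i\lambda_ih_i-\mathrm{KL}(\lambda|q)\Big],$$

where $h_i=\sum_j\mu_j\xi_{ij}^2/4$.

Choose $\mu_j=q_je^{-\|a_j-Lx\|^2/\beta}/S$, where $S$ is the normalizing sum. The first bracket then equals $-\beta\log S$. The second is at most $\log\sum_iq_ie^{h_i}$. Since $\mu$ does not depend on $y_2$, Jensen's inequality gives $\mathbf E[e^{h_i}\mid y_1]\le\sqrt2$. Therefore

$$\mathbf E\big[e^{(\|T-Lx\|^2-2\delta^2)/\beta}\,\big|\,y_1\big]\le\sqrt2/S.$$

Put $m=\eta/2$, so that $m/\beta=c$ and $2\delta^2c=\eta t^2/8$. By Jensen's inequality again,

$$\mathbf E\,e^{c\|T-Lx\|^2}\le2^{\eta/4}e^{\eta t^2/8}\,\mathbf E\,S^{-m}.$$

Here $S=U_\varrho f$, where $\varrho^2=1-\eta\le(1-m)/(1+m)$, and $f$ is $e^{-\|T_0-Lx\|^2/\beta}$ averaged over the randomization of $T_0$. By (5) with $p=m$, and the concavity of $v\mapsto v^m$,

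$$\mathbf E\,S^{-m}\le(\mathbf Ef^m)^{-1}\le\big(\mathbf E\,e^{-c\|T_0-Lx\|^2}\big)^{-1}.$$

As $2^{\eta/4}<2$, the theorem follows. ∎

### 9.6 Proof of Corollaries 2 and 3

In Corollary 2, both $\alpha$ and $1-\alpha$ are at least $e^{-t^2/2}$, and $\log2\le t^2/2$. Thus

$$c^{-1}\big(t^2/2+t^2/8+\log2\big)\le18\,\omega(\sigma t)^2/\eta^2.$$

We apply Theorem 3 twice, using Lemma 1(a) to change the noise level. First take $T_0$ with coverage $1-\alpha$ and nearly minimal radius, and apply Jensen's inequality to $T$. This gives

$$R^2\le\frac{C_\alpha^2}{(1-\eta)^2}+\frac{18\,\omega(\sigma t)^2}{\eta^2}.$$

In particular $R$ is finite, since $C_\alpha\le\Lambda/\alpha$.

Next take $T_0$ with nearly minimax mean squared error. Apply Jensen's inequality to $T_0$ and Markov's inequality to $T$. This gives the same bound with $R$ and $C_\alpha$ interchanged. Corollary 2 follows, because $18^{1/3}<3$ and

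$$\inf_{0<\eta<1}\Big\{\frac{a^2}{(1-\eta)^2}+\frac{b^2}{\eta^2}\Big\}=\big(a^{2/3}+b^{2/3}\big)^3.$$

The first claim of Corollary 3 follows from Corollary 2 and Lemma 1(a). It implies that the minimax $\ell$-risk is eventually at least $\alpha\,\ell(v)$, for any fixed $\alpha,v\in(0,1)$.

For the upper bound take $t=1$ and $\eta=(\omega(\sigma)/R)^{1/2}$, so that $\eta\to0$ and $cR^2\to\infty$. With the second choice of $T_0$,

$$\mathbf P_x(\|T-Lx\|>vR)\le3\exp\{-cR^2(v^2-1-o(1))\}$$

uniformly in $x$ and $v$. Integrating this tail bound finishes the proof. ∎

### 9.7 Proof of Corollary 4

Let $\sigma=1$. Take $\hat u$ from Theorem 1 at noise level $\sqrt2$, with $J=1$ and $\rho\le A\Lambda$. With $z'$ standard Gaussian, put

$$\Omega_x=\big\{y:\ \mathbf E\exp\big(d_x(\hat u(y+z'))^2/8\big)\le e^{21}\big\}.$$

By Markov's inequality, $\mathbf P_x(\Omega_x)\ge1/2$.

Let $y\in\Omega_x$ and $y'\in\Omega_{x'}$, and put $v=\hat u(y'+z')$. The entropy inequality $\mathbf E_Qf\le\log\mathbf E_Pe^f+\mathrm{KL}(Q|P)$ gives

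$$\mathbf E\,d_x(v)^2\le168+4|y-y'|^2,\qquad \mathbf E\,d_{x'}(v)^2\le168.$$

So some $v$ has $d_x(v)+d_{x'}(v)\le A(1+|y-y'|)$. By Lemma 1, for an absolute constant $A_1$,

$$\|Lx-Lx'\|\le A_1\big(\Lambda+\omega(1)|y-y'|\big).$$

Take a maximal $\Lambda/\omega(1)$-separated subset of $\bigcup_x\Omega_x$. To each of its points $y$, assign a value $Lx$ with $y\in\Omega_x$. This map is $2A_1\omega(1)$-Lipschitz. By Kirszbraun's theorem it extends to a map $T$ on $\mathbf R^n$ with the same constant.

On $\Omega_x$ we have $\|T-Lx\|\le4A_1\Lambda$. The median error is therefore at most $4A_1\Lambda$. By Gaussian concentration, the mean exceeds the median by at most $A\,\omega(1)$, which is of order at most $\Lambda$. ∎

### 9.8 Proof of Proposition 1

Choose $u\in\mathbf R$ and $h>0$ with $1-\alpha'<\Phi(u-h)<\Phi(u)<1-\alpha$. For large $M$ put

$$m=\sqrt{2\log M},\qquad a=m+u,\qquad b^2=a^3/h.$$

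Let $e_i$ and $f_{ij}$ ($i\le M$, $j\le N$) be orthonormal, and let $X$ be the convex hull of the points $ae_i+bf_{ij}$. We take $N$ sufficiently large in terms of $M$.

*We first show that $C_{\alpha'}\le b$.* Write $x=\sum\lambda_{ij}(ae_i+bf_{ij})$, $\lambda_i=\sum_j\lambda_{ij}$ and $\lambda_*=\max_i\lambda_i$. Estimate $x$ by $ae_i$ if $i$ is the only index with $\langle y,e_i\rangle>m$, and by 0 otherwise.

The function $\lambda\mapsto\Phi(a\lambda-m)$ is convex on $[0,1/2]$. So the probability that some index with $\lambda_i<1/2$ crosses the threshold is at most $M\Phi(-m)+2\Phi(a/2-m)=o(1)$. Exclude this event. The squared error is then at most $|x|^2\le(a^2+b^2)\lambda_*$, which is at most $b^2$ if $\lambda_*\le1-h/a$.

If $\lambda_*>1-h/a$, the leading index crosses the threshold with probability at least $\Phi(u-h)$. The squared error is then at most $2a^2(1-\lambda_*)^2+b^2\lambda_*\le b^2$.

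*Next we show that $C_\alpha^2\ge b^2+a^2/2$.* Suppose $|v-ae_i-bf_{ij}|^2\le b^2+a^2/2$. Then $v\ne0$ and

$$a\langle v,e_i\rangle+b\langle v,f_{ij}\rangle\ge|v|^2/2+a^2/4\ge a|v|/\sqrt2.$$

So either $\langle v,e_i\rangle\ge|v|/\sqrt8$, which holds for at most 8 indices, or $\langle v,f_{ij}\rangle\ge a|v|/(\sqrt8\,b)$, which holds for at most $8b^2/a^2$ pairs.

Put the uniform prior on the vertices, and let $v$ be the output of any estimator. By the Neyman–Pearson lemma, a shift of length $d$ raises a probability $p$ to at most $\Phi(d+\Phi^{-1}(p))$. This is a concave function of $p$. Comparing with pure noise, the second alternative therefore has average probability tending to zero as $N\to\infty$.

The first alternative does not involve $j$. After averaging over $j$, the $f$-coordinates have $\chi^2$ divergence at most $e^{b^2}/N$ from pure noise. So this alternative has average probability at most

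$$\Phi\big(a+\Phi^{-1}(8/M)\big)+o(1)=\Phi(u)+o(1).$$

The coverage is thus below $1-\alpha$ for large $M$.

Finally, $(b^2+a^2/2)^{1/3}-b^{2/3}\to h^{2/3}/6$, and $R\to\infty$ by Corollary 2. ∎

### 9.9 Proof of Proposition 2

Put $a=n^{-1/4}$. Let $S$ be the set of vectors in $\{-a,2a\}^n$ with at most $(1/3+a)n$ entries equal to $2a$. Let $X$ be the convex hull of $S\cup(-S)$.

For $v,v'\in S$, counting coordinates shows that both $v$ and $(v-v')/2$ are within $l_1$ distance $(7/6+2a)na$ of $-(a/2)\mathbf 1$. For each $x\in X$, either $x$ or $-x$ is a convex combination of such vectors. Choosing between $\pm(a/2)\mathbf 1$ by a fair coin gives

$$C_{1/2}\le(7/6+o(1))\,na.$$

For the lower bound let $x=\varsigma\theta$, where $\varsigma$ is a fair sign, and the $\theta_i$ are independent and equal to $-a$ or $2a$ with probabilities $2/3$ and $1/3$. Then $x\in X$ with probability tending to one.

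The laws of $\theta_i$ and $-\theta_i$ have the same first two moments. So the laws of $y_i$ under the two signs have squared Hellinger distance $O(a^6)$. Since $na^6\to0$, the posterior probability of each sign tends to $1/2$.

Given $y$ and $\varsigma$, the $\theta_i$ are independent, and $\theta_i=2a$ has probability $1/3+O(a(1+|y_i|))$. We may assume that $T\in[-2a,2a]^n$. By Chebyshev's inequality, uniformly in $T$,

$$\|T-x\|_1=\sum_ig(\varsigma T_i)+o_P(na),\qquad g(c)=\tfrac23|c+a|+\tfrac13|c-2a|.$$

Since $g(c)+g(-c)\ge8a/3$, the sum is at least $4na/3$ for one of the two signs. Hence $C_\alpha\ge(4/3-o(1))na$ for each $\alpha<1/2$. Finally, $\Lambda\ge C_{1/4}/4$ is of order at least $n^{3/4}$, while $\omega(1)\le\sqrt n$. ∎
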